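# THE RANK DEFICIENCY OF CROSS-HOLE TOMOGRAPHY MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large the null space of a cross-hole tomography matrix is, and where in the image it lies. For $n\times n$ pixels and about $\lambda n^2$ straight rays, $\lambda\ge1$, joining equally spaced sensors on two opposite sides, its dimension is shown to be at least $n^2/(12\lambda)-O(n)$, although the limited angular range explains only $n-1$ dimensions. If the ends of each ray carry independent uniform errors, of any fixed size up to half the sensor spacing, this bound is asymptotically exact, and all but $o(n^2)$ dimensions lie in two parabolic caps. The proof rests on a rank formula for independent random rays with bounded intensity in a general scanning geometry. For error-free positions and $\lambda=1$, the rank is shown to lie asymptotically between $\frac34n^2$ and $\frac{11}{12}n^2$.

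*Mathematics Subject Classification.* Primary: 15A03, 44A12; Secondary: 60B20, 65F20.

*Key words and phrases.* Rank-deficient least-squares problems, geotomography, minimal norm solution, random matrices.

## 1. Introduction.

In cross-hole tomography, a section of ground is probed by rays sent from one borehole to another. Dividing the section into $n\times n$ pixels leads to a sparse system $Af=b$, whose entries are the lengths of the rays inside the pixels. Scolnik, Echebest and Guardarucci [13] proved that their EIOP algorithm, started at zero, converges to the minimal norm least squares solution of a rank-deficient system. They tested it on two square geotomography matrices of Popa and Zdunek [12], with $n=12$ and $n=30$, and reported the ranks 125 and 805.

In [13] the loss of rank is attributed to the limited range of angles. However, the images that are invisible to *every* ray between the boreholes form a space of dimension only $n-1$ (Remark 1). This gives 11 and 29, whereas the reported nullities are 19 and 95. It is natural to ask how the nullity grows with $n$, and which part of the image the minimal norm solution loses.

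We show that a fixed proportion of the unknowns is lost. With $\lambda\ge1$ rays per pixel, the proportion is asymptotically at least $1/(12\lambda)$. It tends to exactly this value when every ray has its own small random positioning error. In that case the loss is concentrated in the two caps

$$\mathcal C=\Big\{(x,y)\in[0,1]^2:\ \min(y,1-y)\le\frac{x(1-x)}{2\lambda}\Big\},\tag{1}$$

where $y$ is the depth and the boreholes are $x=0$ and $x=1$.

Null vectors of tomography matrices are called *ghosts*. Berryman [1] describes several kinds, including vertical stripes and groups of cells crossed by too few rays. The singular vectors and the uneven coverage of cross-hole surveys have been studied numerically [6, 10]. Exact descriptions of the ghosts are known for complete families of parallel lattice lines [4, 8, 14], and there are uniqueness theorems for piecewise constant functions when a continuum of rays is available [5]. We know of no earlier asymptotic formula for the rank in the cross-hole geometry.

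If the nonzero entries of a matrix are independent indeterminates, its rank equals the size of a maximum matching between rows and columns [3]. Coja-Oghlan, Ergür, Gao, Hetterich and Rolvien [2] proved an asymptotic analogue for sparse random matrices with prescribed degrees. Neither result applies here, since a row has order $n$ nonzero entries, all determined by two numbers. We prove that a matching formula nevertheless holds. From [2] we borrow the strategy of following the nullity as rows and columns are added, while controlling short linear relations. Our control of those relations comes from an argument of Katz and Trevisan [7] on locally decodable codes.

Section 2 fixes the model, Section 3 states the results, and Section 4 contains the proofs. Section 5 returns to the two test matrices of [13].

## 2. Pixels, rays and surveys.

We divide $\Omega=[0,1]^2$ into $n^2$ square pixels. An *image* $f\in\mathbb R^{n^2}$ is regarded as a function that is constant on each pixel and zero outside $\Omega$. We write $|\cdot|$ for Lebesgue measure, $\#$ for cardinality, $a_+=\max(a,0)$ and $e(a)=e^{2\pi ia}$.

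A *ray* is a line $y=s+\sigma x$, identified with the point $(s,\sigma)$. The matrix $A$ of a finite family of rays is given by

$$(Af)_{(s,\sigma)}=\sqrt{1+\sigma^2}\int_0^1f(x,s+\sigma x)\,dx.$$

Its null space is $N(A)$. For a closed set $G\subseteq\Omega$, we denote by $N_G(A)$ the space of ghosts that vanish on every pixel not contained in $G$. Normalizing or weighting the rows, as in [13], does not change these spaces.

A ray meets the boreholes at the depths $s$ and $t=s+\sigma$. Note that $ds\,dt=ds\,d\sigma$.

**Definition 2.1.** Divide the square $0<s,t<1$ into $\nu^2$ equal open square cells. A *cross-hole survey* consists of one ray in each cell. It is *centered* if every ray is the center of its cell. It is *$\varepsilon$-perturbed*, $0<\varepsilon\le1/2$, if the coordinates $s,t$ of the rays differ from the centers by $2\nu^2$ independent errors, uniform on $(-\varepsilon/\nu,\varepsilon/\nu)$.

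Throughout, $\lambda\ge1$ is fixed and $\nu=\sqrt\lambda\,n+O(1)$.

Let $V$ be the set of the $(n+1)^2$ grid vertices $v=(x_v,y_v)$. For $c\in\mathbb R^V$ put

$$H_c(s,\sigma)=\sum_{v\in V}c_v\,(s+\sigma x_v-y_v)_+ .$$

Given an image $f$, define $c(f)$ by letting each pixel contribute its value to its upper left and lower right corners, and the opposite value to the other two. The map $f\mapsto c(f)$ is injective, since partial sums of $c(f)$ recover $f$. Integrating over one pixel and using linearity, we get

$$H_{c(f)}(s,\sigma)=-\sigma\int_0^1f(x,s+\sigma x)\,dx.\tag{2}$$

**Remark 1.** Suppose that $f$ integrates to zero along all rays with $0<s,t<1$. Then $H_{c(f)}$ vanishes on that square. The vertices with $0<y_v<1$ produce kinks along distinct lines that cross the square, so their coefficients vanish. Hence $f$ depends only on $x$ and has zero mean. These images are the stripes, and they form a space of dimension $n-1$.

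## 3. The size and location of the null space.

### 3.1. Independent random rays.

For a compact set $E$, let $\mathcal L(E)$ be the closed set of rays that meet it. Given a finite measure $\mu$ on rays, define

$$\Delta(\mu,G)=\sup\{|E|-\mu(\mathcal L(E)):\ E\subseteq G\text{ compact}\}\ \ge0.\tag{3}$$

This is the continuous version of the largest excess of a set of unknowns over the equations that involve them.

**Theorem 3.1.** *For each $n$, let $A$ be the matrix of finitely many independent random rays, and let $\mu_n$ be the sum of their distributions divided by $n^2$. Assume that the measures $\mu_n$ are concentrated on a fixed box $\mathcal B=(-S,S)^2$, have densities bounded by a fixed constant $C$, and converge weakly to $\mu$. Let $G\subseteq\Omega$ be closed, with $|\partial G|=0$. Then*

$$n^{-2}\dim N_G(A)\longrightarrow\Delta(\mu,G)\quad\text{in probability.}$$

*In particular, $n^{-2}\operatorname{rank}A\to1-\Delta(\mu,\Omega)$ in probability.*

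### 3.2. Cross-hole surveys.

The first bound needs no randomness.

**Proposition 3.2.** *Every cross-hole survey satisfies $\dim N_{\mathcal C}(A)\ge n^2/(12\lambda)-O(n)$.*

Our main result says that, for perturbed surveys, both the constant and the region are exact.

**Theorem 3.3.** *Fix $0<\varepsilon\le1/2$ and let $A$ be the matrix of the $\varepsilon$-perturbed survey. The following limits hold in probability.*

*(i) Both $n^{-2}\dim N(A)$ and $n^{-2}\dim N_{\mathcal C}(A)$ tend to $1/(12\lambda)$.*

*(ii) Let $Q\subset\Omega$ be an open rectangle, and let $d_n(Q)$ be the dimension of the space of restrictions of ghosts to $Q$. Then $n^{-2}d_n(Q)$ tends to a constant, which is positive if and only if $Q$ meets $\mathcal C$.*

This describes the error of any algorithm that converges to the minimal norm solution.

**Corollary 3.4.** *In Theorem 3.3, let $f$ be a random image, independent of $A$, with $\mathbb E ff^T=I$. Let $\bar f$ be the minimal norm solution for the data $b=Af$. The average of $\mathbb E[(\bar f_p-f_p)^2\mid A]$ over the pixels $p$ contained in $\mathcal C$ tends to $1/2$ in probability. Its average over the other pixels tends to $0$.*

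Without positioning errors we obtain two bounds, which do not meet.

**Theorem 3.5.** *The centered survey with $\nu=n$ satisfies*

$$\tfrac34n^2-O(n^{3/2})\le\operatorname{rank}A\le\tfrac{11}{12}n^2+O(n).$$

## 4. Proofs.

### 4.1. Proof of Proposition 3.2.

The upper cap has area $1/(12\lambda)$, so it contains $n^2/(12\lambda)-O(n)$ pixels. A ray $y=(1-x)s+xt$ with $s,t>0$ meets it exactly when

$$\min_{0<x<1}\Big(\frac sx+\frac t{1-x}\Big)=(\sqrt s+\sqrt t)^2\le\frac1{2\lambda}.$$

This region of the $(s,t)$-plane has area $1/(24\lambda^2)$, and its curved boundary is monotone. It therefore meets at most $\nu^2/(24\lambda^2)+2\nu=n^2/(24\lambda)+O(n)$ cells.

Subtracting equations from unknowns, we find $n^2/(24\lambda)-O(n)$ independent ghosts in the upper cap. The same holds for the lower cap, which is disjoint from it. □

### 4.2. Short linear relations.

In Subsections 4.2–4.4 we use the hypotheses of Theorem 3.1, take $S$ to be an integer, and write $\Delta=\Delta(\mu,G)$. For a subspace $K\subseteq\mathbb R^V$, let $K|_B$ be the space of its restrictions to $B\subseteq V$, and put

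$$Z(K)=\{\ell\in\mathcal B:\ H_c(\ell)=0\text{ for all }c\in K\}.$$

These are the rays whose equations add nothing to those defining $K$. The first lemma says that $K$ has few degrees of freedom at the vertices that such rays approach from many directions.

**Lemma 4.1.** *Let $L\ge2$ be an integer and $\tau=L/n^2$. For $n\ge n_0(L,S)$ and every subspace $K$, there are a Borel set $\tilde Z\subseteq Z(K)$ and a set $U\subseteq V$ such that:*

*(i) $|Z(K)\setminus\tilde Z|\le9S^2/L$;*

*(ii) for $v\in U$, the set*
$$\Gamma_v=\{\sigma:\ |s+\sigma x_v-y_v|<\tau\text{ for some }(s,\sigma)\in\tilde Z\}$$
*has measure less than $1/L$;*

*(iii) $\dim K|_{V\setminus U}\le n^2/L$.*

*Proof.* All sets of rays and slopes below are semialgebraic, hence Borel. For fixed $\sigma$, the functions $H_c$ are piecewise linear in $s$, with breaks only at rays through vertices. So, with finitely many exceptions for each slope, a ray of $Z(K)$ avoids all vertices and satisfies

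$$\partial_sH_c(s,\sigma)=\sum_{v:\ y_v<s+\sigma x_v}c_v=0\qquad\text{for all }c\in K.\tag{4}$$

Let $Z^\circ$ be the set of these nonexceptional rays, and let $Z^\circ_\sigma=\{s:(s,\sigma)\in Z^\circ\}$. Define $\tilde Z$ as the set of $(s,\sigma)\in Z^\circ$ for which $Z^\circ_\sigma$ meets both $(s+\tau,s+L\tau)$ and $(s-L\tau,s-\tau)$.

In a half-open interval of length $L\tau$, any two points of $Z^\circ_\sigma$ that fail the first condition are at most $\tau$ apart. The same is true for the second condition. Each slice thus loses measure at most $2(2S/L+\tau)$, and (i) follows for large $n$.

Let $U$ be the set of all $v$ with $|\Gamma_v|<1/L$, so that (ii) holds. To prove (iii), put $\delta=2L^2/n$, assume $\delta<1/2$, and define

$$W(v,\sigma)=\{v'\in V\setminus\{v\}:\ |y_{v'}-y_v-\sigma(x_{v'}-x_v)|<\delta/n\}.$$

If $\sigma\in\Gamma_v$, then $v$ lies strictly between two rays of $Z^\circ$ with slope $\sigma$, each at vertical distance less than $(L+1)\tau\le\delta/n$ from it. Subtracting their equations (4), we see that

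$$\text{for }c\in K,\ \ c_v\text{ is determined by the values of }c\text{ on }W(v,\sigma).\tag{5}$$

Write $v'-v=(h,h')/n$. Membership in $W(v,\sigma)$ means $|h'-\sigma h|<\delta$, which forces $h\ne0$. A given $v'$ therefore belongs to $W(v,\sigma)$ for a set of slopes of measure at most $2\delta$. For each of the $n$ possible values of $h$, at most one $h'$ qualifies, and this happens for a set of slopes in $(-S,S)$ of measure at most $4S\delta$. Consequently,

$$\int_{-S}^S\#W(v,\sigma)\,d\sigma\le8SL^2.$$

Let $v\notin U$ and $q=16SL^3$. By Markov's inequality, the slopes in $\Gamma_v$ with $\#W(v,\sigma)\le q$ have measure at least $1/(2L)$. We choose such slopes one at a time, keeping their sets $W(v,\sigma)$ disjoint. Each choice excludes slopes of measure at most $2q\delta$, so we can make at least $n/(8qL^3)$ choices.

Now let $\Pi$ contain each vertex independently with probability $n^{-1/(2q)}$. Each chosen set lies in $\Pi$ with probability at least $n^{-1/2}$, and these events are independent. By (5), $c_v$ is determined by $c|_\Pi$ except with probability at most $\exp(-\sqrt n/(8qL^3))$.

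The values on $\Pi$ and on the exceptional vertices determine $c|_{V\setminus U}$. Taking expectations,

$$\dim K|_{V\setminus U}\le(n+1)^2\big(n^{-1/(2q)}+e^{-\sqrt n/(8qL^3)}\big),$$

which gives (iii) for large $n$. □

### 4.3. Passage to the continuum.

Fix an integer $M\ge1$. For $1\le j\le M$, let $B_j$ be the set of vertices $(k/n,l/n)\in G$ with $k\equiv j\pmod M$.

**Lemma 4.2.** *There are numbers $\eta_n\ge0$, tending to zero, such that for all $j$ and all subspaces $K\subseteq\mathbb R^V$,*

$$\dim K|_{B_j}\le\frac{n^2}M\big(\mu_n(\mathcal B\setminus Z(K))+\Delta+\eta_n\big).$$

*Proof.* Take arbitrary sequences $K=K_n$ and $j=j_n$. Apply Lemma 4.1 with $L=L_n\le n$ tending to infinity sufficiently slowly, and put

$$\omega_n=\frac M{n^2}\sum_{v\in U\cap B_j}\delta_v ,$$

where $\delta_v$ is the unit mass at $v$. By Lemma 4.1(iii), it suffices to show that

$$\limsup\big[\omega_n(\Omega)-\mu_n(\mathcal B\setminus Z(K))\big]\le\Delta.\tag{6}$$

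Let $g_n$ be the density of the restriction of $\mu_n$ to $\tilde Z$. Pass to a subsequence that realizes the upper limit, along which $\omega_n$ converges weakly and $g_n\rightharpoonup g$ in $L^2$.

The mass that $\omega_n$ gives to a rectangle is at most its area plus $o(1)$. Hence its limit has a density $w$, with $0\le w\le1$ and $w=0$ outside $G$. Also, $g$ lies between zero and the density of $\mu$, and $\mu_n(Z(K))\to\int g$ by Lemma 4.1(i).

Define

$$T_n(s,\sigma)=\frac{\omega_n\{(x,y):|s+\sigma x-y|<\tau\}}{2\tau},\qquad T(s,\sigma)=\int w(x,s+\sigma x)\,dx.$$

By Lemma 4.1(ii),

$$\int g_nT_n\le C\omega_n(\Omega)/L\longrightarrow0.\tag{7}$$

We claim that $T_n\to T$ strongly in $L^2(\mathbb R\times(-S,S))$. This is a discrete form of the smoothing property of the Radon transform [11]. The Fourier transform in $s$ is

$$\hat T_n(\theta,\sigma)=\frac{\sin2\pi\tau\theta}{2\pi\tau\theta}\,\frac M{n^2}\sum_ka_k(\theta)\,e(\theta\sigma k/n),\qquad a_k(\theta)=\sum_{l:\,(k/n,\,l/n)\in U\cap B_j}e(-\theta l/n).$$

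By the weak convergence of $\omega_n$, it converges pointwise and boundedly to $\hat T$. It remains to bound the high frequencies.

The sum over $k$ has period $n/|\theta|$ in $\sigma$. Covering $(-S,S)$ by full periods and using orthogonality, we obtain

$$\int_{-S}^S|\hat T_n|^2d\sigma\le\frac{M^2}{n^4}\min\Big(1,\frac1{\tau^2\theta^2}\Big)\Big(2S+\frac n{|\theta|}\Big)\sum_k|a_k(\theta)|^2.$$

The integral of $\sum_k|a_k|^2$ over any interval of length $n$ equals $n\,\#(U\cap B_j)\le4n^3$. Splitting the $\theta$-axis at the multiples of $n$, we get for $\rho>0$

$$\int_{|\theta|>\rho}\int_{-S}^S|\hat T_n|^2\le\frac{8M^2}n\Big[2S+\frac n\rho+(2S+1)\sum_{m\ge1}\min\Big(1,\frac{n^2}{L^2m^2}\Big)\Big]=O\Big(\frac1\rho+\frac1L\Big),$$

because the last sum is at most $2n/L$. Letting first $n$ and then $\rho$ tend to infinity proves the claim. With (7), it gives

$$\int gT=\iiint g(y-\sigma x,\sigma)\,w(x,y)\,dx\,dy\,d\sigma=0.\tag{8}$$

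Let $E\subseteq\{w>0\}$ and $Y\subseteq\{g>0\}$ consist of the Lebesgue density points of these two sets. We show that no ray of $Y$ meets $E$. Suppose that one, with slope $\sigma_0$, passes through $(x_0,y_0)\in E$, and consider a cube of side $r$ centered at $(x_0,y_0,\sigma_0)$.

In this cube, the factor $w$ in (8) vanishes only on a set of volume $o(r^3)$. So does the factor $g$, because for each fixed $x$ the map $(y,\sigma)\mapsto(y-\sigma x,\sigma)$ preserves area and takes values within $O(r)$ of the given ray. For small $r$ this contradicts (8).

Every compact $E'\subseteq E$ therefore satisfies $|E'|\le\Delta+\mu(\mathcal B\setminus Y)$. By inner regularity,

$$\int w\le|E|\le\Delta+\mu(\mathcal B)-\int g,$$

which is (6). □

### 4.4. Proof of Theorem 3.1.

*Upper bound for the mean.* Give each ray an independent uniform label in $\{1,\dots,M\}$. For $0\le i,j\le M$, let $K(i,j)$ be the space of vectors $c$, supported in $B_1\cup\dots\cup B_j$, for which $H_c$ vanishes on all rays with label at most $i$. Put

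$$F(i,j)=n^{-2}\,\mathbb E\dim K(i,j),\qquad\phi(i,j)=\mathbb E\,\mu_n\big(\mathcal B\setminus Z(K(i,j))\big).$$

By (2), $N_G(A)$ embeds in $K(M,M)$.

Let $i,j\ge1$. The kernel of the restriction of $K(i,j)$ to $B_j$ is $K(i,j-1)$. Lemma 4.2 thus gives

$$F(i,j)-F(i,j-1)\le\big(\phi(i,j)+\Delta+\eta_n\big)/M.\tag{9}$$

For the $r$-th ray $\ell_r$, define $K_r$ in the same way as $K(i,j)$, but ignoring that ray. If $\ell_r$ has label $i$ and $\ell_r\notin Z(K_r)$, its equation is not a consequence of the other equations defining $K(i,j)$. Hence $\dim K(i-1,j)-\dim K(i,j)$ is at least the number of such rays.

The space $K_r$ is independent of $\ell_r$ and its label. If $\pi_r$ is the distribution of $\ell_r$, the probability that $\ell_r$ is counted is therefore

$$\tfrac1M\,\mathbb E\,\pi_r\big(\mathcal B\setminus Z(K_r)\big)\ge\tfrac1M\,\mathbb E\,\pi_r\big(\mathcal B\setminus Z(K(i,j))\big),$$

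where we used $K_r\supseteq K(i,j)$. Summing over $r$,

$$F(i-1,j)-F(i,j)\ge\phi(i,j)/M.\tag{10}$$

The unknown quantity $\phi(i,j)$ cancels between (9) and (10), leaving

$$F(i,j)\le\frac{F(i-1,j)+F(i,j-1)}2+\frac{\Delta+\eta_n}{2M}.\tag{11}$$

On the axes, $F(i,0)=0$ and $F(0,j)\le j/M+o(1)$.

Start at $(M,M)$ and repeatedly decrease by one a coordinate chosen by a fair coin, until an axis is reached. This takes at most $2M$ steps. Since $j-i$ performs a simple random walk, its final value has second moment at most $2M$. Iterating (11) along the walk yields

$$F(M,M)\le\Delta+\sqrt{2/M}+o(1).$$

As $M$ is arbitrary, $\limsup n^{-2}\,\mathbb E\dim N_G(A)\le\Delta$.

*Lower bound for the mean.* Since $|\partial G|=0$, the supremum (3) may be restricted to compact sets $E$ in the interior of $G$. Let $E^a$ be the closed $a$-neighborhood of such a set. At least $n^2|E|$ pixels meet $E$, and for large $n$ they lie in $G\cap E^a$. Counting unknowns and equations gives

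$$n^{-2}\,\mathbb E\dim N_G(A)\ge|E|-\mu_n(\mathcal L(E^a)).$$

The closed sets $\mathcal L(E^a)$ decrease to $\mathcal L(E)$ as $a\downarrow0$. By weak convergence, the lower limit of the left side is at least $|E|-\mu(\mathcal L(E))$, and hence at least $\Delta$.

*Concentration.* There are $m\le4S^2Cn^2$ rays, and changing one alters $\dim N_G(A)$ by at most one. By the bounded differences inequality [9], a deviation of at least $an^2$ from the mean has probability at most $2\exp(-2a^2n^4/m)$, which tends to zero. □

### 4.5. Proof of Theorem 3.3 and Corollary 3.4.

For the perturbed survey, $\mu_n$ has density at most $\nu^2/(4\varepsilon^2n^2)$ and converges weakly to $\mu=\lambda\,ds\,dt$ on $[0,1]^2$. Thus Theorem 3.1 applies, and we must evaluate (3). Put

$$\kappa(x,y)=\frac{2\lambda\min(y,1-y)}{x(1-x)}.$$

In the interior of $\Omega$, the inequality $\kappa<1$ describes the interior of $\mathcal C$.

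**Lemma 4.3.** *Every compact $E\subseteq\Omega$ satisfies $\mu(\mathcal L(E))\ge\int_E\min(1,\kappa)$.*

*Proof.* Multiply all depths by $\lambda$. Areas of sets of points are multiplied by $\lambda$, and areas of sets of rays by $\lambda^2$. It is therefore enough to prove the inequality in $[0,1]\times[0,\lambda]$, with $\mu$ replaced by Lebesgue measure on the *admissible* rays $0\le s,t\le\lambda$.

We assign to almost every point an admissible ray through it, by a piecewise smooth injective map whose Jacobian has absolute value $\min(1,\kappa)$. The lemma then follows by a change of variables.

Use the centered coordinates $\xi=x-\frac12$ and $\zeta=y-\frac\lambda2$. A ray $\zeta=h+\sigma\xi$ is admissible when $|h|\le(\lambda-|\sigma|)/2$, and $dh\,d\sigma=ds\,dt$. Put $\beta=\frac\lambda2-\frac18\ge\frac38$.

An interior point of the upper cap has depth $y=\kappa x(1-x)/2$ with $0<\kappa<1$. Assign to it the ray

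$$s=\kappa x^2/2,\qquad t=\kappa(1-x)^2/2.$$

This ray is admissible, passes through the point, and determines $x$ and $\kappa$. The Jacobians of $(s,t)$ and $(x,y)$ with respect to $(x,\kappa)$ are $\kappa x(1-x)/2$ and $x(1-x)/2$, and their ratio is $\kappa$. Moreover, $h<0$, $|\sigma|=\kappa|\xi|<1/2$, and

$$|h|-\beta+\sigma^2/2=(1-\kappa)\big(\tfrac18-\tfrac12\kappa\xi^2\big)>0.\tag{12}$$

The lower cap is treated by reflection, and uses rays with $h>0$.

The remaining points satisfy $|\zeta|\le\beta+d^2/2$, where $d=|\xi|$, and we may assume $0<d<1/2$. We choose the ray through $(\xi,\zeta)$ as follows.

| Position | Slope $\sigma$ | Resulting $h=\zeta-\sigma\xi$ |
|---|---|---|
| $\zeta\ge d/2+d^2$ | $\xi$ | $d/2\le h\le\beta-d^2/2$ |
| $\zeta<d/2-d^2$ | $-\xi$ | $-\beta+d^2/2\le h<d/2$ |
| otherwise | $(1-d)\operatorname{sgn}\xi$ | $-d/2\le h\le d/2$ |

We have $d/2\le\beta-d^2/2\le(\lambda-d)/2$. So the rays in the first two rows are admissible and satisfy $|h|\le\beta-\sigma^2/2$. By (12), they differ from the rays used for the caps. The two rows are distinguished from each other by whether $h\ge|\sigma|/2$.

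The rays in the third row are admissible because $\lambda\ge1$, and they are the only ones with $|\sigma|>1/2$. In each row, $\sigma$ determines $\xi$, $|d\sigma/d\xi|=1$ and $\partial h/\partial\zeta=1$. Hence the whole map is injective, and it preserves area outside the caps. □

By the lemma,

$$\Delta(\mu,G)\le\int_G(1-\kappa)_+,\qquad\text{where}\quad\int_\Omega(1-\kappa)_+=\frac{|\mathcal C|}2=\frac1{12\lambda}.\tag{13}$$

The areas computed in Subsection 4.1 show that $|\mathcal C|-\mu(\mathcal L(\mathcal C))\ge1/(12\lambda)$. Hence $\Delta(\mu,G)=1/(12\lambda)$ whenever $G\supseteq\mathcal C$. This proves (i).

For (ii), note that $d_n(Q)=\dim N(A)-\dim N_{\Omega\setminus Q}(A)$. The limit is thus $1/(12\lambda)-\Delta(\mu,\Omega\setminus Q)$. It is zero if $Q$ misses $\mathcal C$. Otherwise, by (13), it is at least $\int_Q(1-\kappa)_+>0$.

For the corollary, let $P$ be the orthogonal projector onto $N(A)$. Then $f-\bar f=Pf$, and the mean square error at pixel $p$ is $P_{pp}$. These numbers add up to $\dim N(A)$. Their sum over the pixels contained in $\mathcal C$ is at least $\dim N_{\mathcal C}(A)$, because $P$ dominates the projector onto that subspace. The conclusion follows from (i) and $|\mathcal C|=1/(6\lambda)$. □

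### 4.6. Proof of Theorem 3.5.

The upper bound is Proposition 3.2. For the lower bound, we show that nearly all rays with $|\sigma|\le1/2$ are independent. We encode parallel rays by polynomials, as is customary in discrete tomography [4, 14].

Let $\mathcal U$ be the $(n-1)$-dimensional space of continuous piecewise linear functions on $[0,1]$, with knots $k/n$, that vanish at $0$ and $1$. For $u\in\mathcal U$ and $1\le l\le n$, consider the image

$$f_{u,l}(x,y)=u'(x)\,\mathbf 1_{\{y<l/n\}},\qquad(x,y)\in\Omega.\tag{14}$$

Its integral in $x$ along a ray is $\operatorname{sgn}(\sigma)\,u(x_0)$ if the ray crosses the depth $l/n$ at $x_0\in(0,1)$, and zero otherwise.

For $d\ge1$ and $0\le i<n-d$, let $(i,d)$ denote the ray with $s=(i+\frac12)/n$ and $\sigma=d/n$. It crosses the depths $(i+a)/n$, $1\le a\le d$, at

$$x_a=(2a-1)/(2d).\tag{15}$$

Its mirror image crosses them at $1-x_a=x_{d+1-a}$. Define functionals on $\mathcal U$, with polynomial values, by

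$$\Lambda_d^+(z)u=\sum_{a=1}^dz^au(x_a),\qquad\Lambda_d^-(z)u=\sum_{a=1}^dz^au(1-x_a),\qquad1\le d\le n/2.$$

Suppose that a linear combination of rows with these slopes vanishes. Apply it to $f_{u,l}$, multiply by $z^l$ and sum over $l$. We get $\sum Y_d^\pm(z)\Lambda_d^\pm(z)=0$, where the coefficients of the polynomials $Y_d^\pm$ are those of the combination, up to nonzero factors. Thus, if some of the $\Lambda^\pm_d$ are independent over the field $\mathbb R(z)$, all rows with the corresponding slopes are independent.

Let $\Phi_d(\psi)=d^{-1}\sum_a\psi(x_a)$ be the midpoint rule. At $z=1$, the polynomials $(\Lambda_d^++\Lambda_d^-)u$ and $(\Lambda_d^+-\Lambda_d^-)u/(z-1)$ take the values $2d\,\Phi_d(u)$ and $d^2\Phi_d((2x-1)u)$. The rank of the family $\{\Lambda_d^\pm\}$ over $\mathbb R(z)$ is therefore at least $n-1-\dim\mathcal U_0$, where

$$\mathcal U_0=\{u\in\mathcal U:\ \Phi_d(u)=\Phi_d((2x-1)u)=0\text{ for }1\le d\le n/2\}.$$

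We will prove that $\dim\mathcal U_0=O(\sqrt n)$. Discarding $O(\sqrt n)$ slopes then leaves

$$2\sum_{1\le d\le n/2}(n-d)-O(n^{3/2})=\tfrac34n^2-O(n^{3/2})$$

independent rows, as required.

On $\ell^2(\mathbb Z/n\mathbb Z)$ put $(J_m\alpha)(d)=\alpha(md)$. Then $J_mJ_{m'}=J_{mm'}$ and $\|J_m\|\le\sqrt m$. For $p=2,3$ define

$$R_p=\sum_{m\ge1}(-1)^{m-1}m^{-p}J_m .$$

These operators are bounded uniformly in $n$ and preserve even sequences. Moreover, $R_2=(I-\frac12J_2)\sum_mm^{-2}J_m$. The first factor is inverted by a Neumann series and the second by Möbius inversion, so

$$\|R_2^{-1}\|\le(1-2^{-1/2})^{-1}\sum_{m\ge1}m^{-3/2}.$$

Regard functions on $[0,1]$ as periodic. If $\psi$ is continuous and piecewise quadratic, with $\psi(1-x)=\psi(x)$, its Fourier series converges absolutely and gives

$$\Phi_d(\psi)=\hat\psi(0)+2\sum_{m\ge1}(-1)^m\hat\psi(md).\tag{16}$$

For $u\in\mathcal U$, write $u''=\sum_{k=0}^{n-1}c_k\delta_{k/n}$ on the circle, and put $\hat c(h)=\sum_kc_ke(-hk/n)$. Then $\hat c(0)=0$, and $c=0$ implies $u=0$. The space $\mathcal U_0$ is the sum of its even and odd parts under $x\mapsto1-x$, which we treat separately.

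*Even part.* Impose the additional condition $\hat u(0)=0$. Since $\hat u(h)=-\hat c(h)/(4\pi^2h^2)$ for $h\neq0$, formula (16) gives $(R_2\hat c)(d)=0$ for $1\le d\le n/2$. The sequence $R_2\hat c$ is even and vanishes at $0$, so it is zero. Hence $u=0$, and the even part has dimension at most one.

*Odd part.* Put $\psi=(2x-1)u$, and impose $u'(0)=0$ and $\hat\psi(0)=0$. By symmetry $u'(1)=0$ as well, so on the circle

$$\psi''=4u'+\sum_k\gamma_k\delta_{k/n},\qquad\gamma_k=(2k/n-1)c_k .$$

The sequence $\hat\gamma$ is even, and $\hat\gamma(0)=0$ because $\psi''$ and $u'$ have zero integral. For $h\neq0$ we have $-4\pi^2h^2\hat\psi(h)=\hat\gamma(h)+2\hat c(h)/(\pi ih)$. Thus (16) gives

$$(R_2\hat\gamma)(d)=-\frac2{\pi id}\,(R_3\hat c)(d),\qquad1\le d\le n/2.\tag{17}$$

For an integer $r\ge1$, impose $O(r)$ further linear conditions: $(R_3\hat c)(d)=0$ for $1\le d\le r$, and $c_k=0$ for $|2k-n|<r$. Parseval's identity, (17) and the operator bounds yield

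$$\frac rn\|\hat c\|\le\|\hat\gamma\|\le\frac{C_0}r\|\hat c\|,$$

with an absolute constant $C_0$. For $r>\sqrt{C_0n}$ this forces $u=0$. The odd part therefore has dimension $O(\sqrt n)$. □

## 5. The two test problems.

The sensor positions are not listed in [13], and we have not examined the original matrices. We compare the reported ranks with direct counts for the centered survey with $\nu=n$.

Let $f_{k,l}$ be the image (14) given by the hat function at $k/n$. These images are independent. A ray sees $f_{k,l}$ only if it crosses the depth $l/n$ strictly between $(k-1)/n$ and $(k+1)/n$, which can be checked from (15). For $l=n$ we recover the $n-1$ stripes. A ray $(i,1)$ and its mirror image impose the same condition on these images.

**The case $n=12$.** The five images $f_{k,1}$, $4\le k\le8$, are seen only by the ray $(0,1)$ and its mirror image. This gives four ghosts, and $l=11$ gives four more. With the 11 stripes, we get $\operatorname{rank}A\le125$, which is the value reported in [13].

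**The case $n=30$.** Take the images with

- $l=1$ and $3\le k\le27$;
- $l=2$ and $6\le k\le24$;
- $l=3$ and $10\le k\le20$;
- $l=4$ and $k\in\{14,16\}$.

These 57 images are seen only by the rays $(0,d)$ with $d\le8$, the rays $(1,d)$ with $d\le4$, the ray $(2,1)$, and their mirror images. They are thus subject to at most $26-3=23$ conditions, which leaves 34 ghosts. Adding the 34 obtained by replacing $l$ with $30-l$, and the 29 stripes, we get $\operatorname{rank}A\le803$.

The reported value is 805. So either that matrix is not exactly the centered one, or its rank was affected by rounding.

**Conclusions.** With equally spaced sensors and any fixed number $\lambda\ge1$ of rays per pixel, a cross-hole survey asymptotically loses at least a fraction $1/(12\lambda)$ of the unknowns. With independent positioning errors for each ray, that is the exact fraction, and the loss is concentrated in the caps (1).

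We expect the same limit for the centered survey, but have proved only Proposition 3.2 and Theorem 3.5 in that case. Errors shared by all the rays of one sensor are not covered by Theorem 3.3, because (10) uses the independence of the rays. All the results concern the exact rank, and give no estimate of the smallest nonzero singular values.
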